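# Random Variate Generation for Monotone and Unimodal Densities without the Distribution Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Devroye's inversion/rejection method generates a random variate $X$ with an arbitrary nonincreasing density $f$ on $(0,\infty)$, provided that both $f$ and its distribution function $F$ can be evaluated. With fixed design constants, its average time is linear in $H=E|\log X|$. We show that $F$ is not needed. One algorithm, which evaluates only the normalized density and is given no bound on its peak, support or tail, is exact for all monotone densities. Its average time in the unit-cost real-number model is $O(1+H/\log(2+H))$, and this order is optimal in the worst case. For bounded densities with exponential tails, its running time has a tail of order at most $t^{-3/2}$. No generator that uses only $f$ and is exact for all monotone densities achieves a larger exponent. The method also handles bounded unimodal densities whose mode is only known to lie in a given interval. When $F$ is available, the worst-case average number of evaluations is $(1+o(1))\log_2 H$ as $H\to\infty$.

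*AMS Subject Classifications:* 65C10, 65C05, 68Q17.

*Key words and phrases:* Random variate generation, monotone density, unknown mode, stratified sampling, mass transport, average time analysis, lower bounds.

## 1. Introduction

A *monotone density* is a finite nonincreasing function $f\ge 0$ on $(0,\infty)$ with integral one. Its peak at $0$ and its support may both be unbounded. We want a generator that is

- (i) *general*: one program serves all monotone densities and sees $f$ only through its values;
- (ii) *exact*: it halts almost surely, and its output $X$ has density $f$;
- (iii) *efficient*: its time is bounded in terms of a simple functional of $f$.

Real numbers are stored exactly. Arithmetic, comparison, truncation, $\log$, $\exp$, a uniform random variate and a function evaluation each take one unit of time. We write $T$ for the time and $N$ for the number of evaluations. The letter $C$ denotes universal constants, and
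$$H=H(f)=E|\log X|,\qquad \psi(t)=\frac{t+e^2}{\log(t+e^2)}.$$
The function $\psi$ is increasing and concave on $[0,\infty)$, and $\psi\ge1$.

Devroye (1984) solved this problem when the distribution function $F$ can also be evaluated. His inversion/rejection method selects one of a geometric sequence of intervals by means of $F$, and applies rejection there. For densities on $[0,1]$ and interval ratio $r<1$, his Theorem 1 puts the average number of search steps between $H/\log(1/r)$ and $1+H/\log(1/r)$. His Theorem 3 is the counterpart for unbounded support. He notes in Remark 3 that tuning $r$ to $H$ would give the order $H/\log H$, but that this cannot be implemented because $H$ is unknown. He also points out that his reduction of unimodal to monotone densities needs the mode.

The later methods that we know of avoid $F$ by assuming enough to build a dominating curve; see Devroye (1986) and Hörmann, Leydold and Derflinger (2004). Hörmann, Leydold and Derflinger (2007) treat poles under additional shape conditions. Chewi et al. (2021) find the number of queries needed to build a staircase envelope for monotone laws on a known finite set. The black-box extension to unimodal densities in Devroye (2026, Section 6) assumes a known mode and explicit tail bounds. In our setting, finitely many values of a positive $f$ never yield an integrable dominating curve, because the mass not yet accounted for can lie arbitrarily far out.

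We prove the following.

1. Without $F$ and without tuning, every monotone density can be generated exactly, with
$$P(T>t)\le C\,E\min\left\{1,\left(\frac{\psi(|\log X|)}{t}\right)^{3/2}\right\},\qquad E(T)\le C\psi(H)$$
(Theorem 3). This is our main result.
2. For general exact generators that use only $f$, neither the worst-case order $H/\log H$ nor the exponent $3/2$ can be improved (Theorems 6 and 7).
3. A bounded unimodal density with an unknown mode in $[-1,1]$ and an unknown supremum $B$ can be generated from $f$ alone in average time $O(B+E\psi(\log_+|X|))$ (Theorem 4).
4. With $F$, the worst-case average number of evaluations is $(1+o(1))\log_2H$ as $H\to\infty$ (Theorems 5 and 6). Here the upper bound is a direct application of unbounded search (Bentley and Yao, 1976).

Our substitute for the dominating curve is the identity $\int f=1$, used through a balance of mass. This idea comes from extra head schemes (Liggett, 2002; Holroyd and Peres, 2005). Matching within nested blocks is used by Holroyd, Pemantle, Peres and Schramm (2009). Nested estimates drive the Bernoulli factories of Nacu and Peres (2005) and Łatuszyński et al. (2011). An extra head scheme along an independent sequence has infinite mean length, and we avoid this by stratified sampling (Haber, 1966), nested as in Owen (1995). The exponent $3/2$ is that of adaptive Monte Carlo integration of monotone functions (Novak, 1992). Counting the cells met by a monotone graph also appears in Devroye and Gravel (2017).

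## 2. The Surplus/Deficit Method

We first describe the principle abstractly. For each level $k\ge0$ we have a law for a random *state* $S$. A state carries a *mass* $M(S)\ge0$ and a finite measure $\nu(S)$ on the line, its *fresh supply*, with total weight $|\nu(S)|$.

We also have a law for a *family* $\Phi=(S;S_1,\dots,S_4)$ of level $k$, made of a parent and four children. At level $0$ the children are dummies of mass $0$. Expectation under the level-$k$ law is written $E_k$. We assume the following.

- **(F1)** The parent is a state of level $k$. For $k\ge1$, each child has the law of a state of level $k-1$. The law of $\Phi$ is invariant under permutations of the children.
- **(F2)** $M(S)=|\nu(S)|+\frac14\sum_jM(S_j)$ almost surely.
- **(F3)** The measure $\sum_kE_k\nu(S)$ has density $f$.

The *deficit* of a state is $D^-(S)=(1-M(S))_+$, and its *surplus* is $D^+(S)=(M(S)-1)_+$. The available supply and the open demand of a family are
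$$Y=|\nu(S)|+\tfrac14\sum_jD^+(S_j),\qquad Q=\tfrac14\sum_jD^-(S_j).$$
By (F2), $Y-Q=M(S)-1$. Hence
$$\min(Y,Q)=Q-D^-(S)=Y-D^+(S).\tag{1}$$

The algorithm climbs until its demand is met, and then descends to find the supply that met it.

**Step 1:** Set $k\leftarrow0$ and generate a family of level $0$.

**Step 2:** [*Climb.*] With probability $\min(1,Y/Q)$, set $K\leftarrow k$ and go to 3. Otherwise set $k\leftarrow k+1$, generate a family of level $k$ conditionally on its first child being the present parent, and go to 2.

**Step 3:** [*Descent.*] Choose among five options, with probabilities $|\nu(S)|/Y$ and $D^+(S_j)/(4Y)$, $1\le j\le4$. In the first case, exit with $X$ drawn from $\nu(S)/|\nu(S)|$. If child $j$ is chosen, generate a new family one level lower, conditionally on its parent being $S_j$, and go to 3.

Step 3 is always entered with $Y>0$, because a family satisfies $Y\ge D^+(S)$. It exits at level $0$ at the latest.

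**Theorem 1:** *Under (F1)–(F3), $P(K>k)=E_kD^-(S)$. If this tends to $0$, the algorithm halts almost surely and $X$ has density $f$.*

*Proof:* Let $\Phi_k$ be the family of level $k$ generated during the climb. We claim that for all $g\ge0$,
$$E[g(\Phi_k);K\ge k]=E_k[D^-(S_1)g(\Phi)].\tag{2}$$
In particular, $Q>0$ almost surely whenever Step 2 is executed.

For $k=0$, (2) holds because a dummy has deficit $1$. Assume it for $k$. By (1), the climb continues with probability $D^-(S)/Q$. If the rest of an integrand is symmetric in the children, (F1) lets us replace $D^-(S_1)$ by its average $Q$. So, with $0/0=0$,
$$E[g(\text{parent of }\Phi_k);K>k]=E_k\left[D^-(S_1)\frac{D^-(S)}{Q}g(S)\right]=E_k[D^-(S)g(S)].$$
The next family is drawn conditionally on its first child, so (2) follows for $k+1$. Taking $g=1$ gives the formula for $P(K>k)$.

Let $\kappa(\Phi)$ be the law of the output when Step 3 is started from $\Phi$. It is symmetric in the children. Define
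$$\eta_k=E_k[D^+(S)\kappa(\Phi)],\qquad \eta_{-1}=0.$$
These are finite measures, since $E_kM(S)\le1$ by (F2) and (F3). Conditioning on the first choice in Step 3 and using (F1), we get
$$E_k[Y\kappa(\Phi)]=E_k\nu(S)+\eta_{k-1}.$$
By (2), symmetry and (1),
$$P(X\in\cdot\,,K=k)=E_k[\min(Y,Q)\kappa(\Phi)]=E_k\nu(S)+\eta_{k-1}-\eta_k.$$
The sum over levels telescopes, and so
$$P(X\in A,K\le k)\le\sum_{i\le k}E_i\nu(S)(A)\le\int_Af$$
for every Borel set $A$. If $K<\infty$ almost surely, the law of $X$ is a probability measure dominated by the one with density $f$. The two are therefore equal. ∎

## 3. Algorithms

### 3.1. Stratified Rectangles

Let $G=\{(x,y):0<y<f(x)\}$. A *layering* is a sequence of finite lists $\mathcal R_0,\mathcal R_1,\dots$ of rectangles in the upper half-plane, determined by $f$, with three properties.

- **(L1)** The rectangles have disjoint interiors and cover $G$ up to a null set.
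- **(L2)** For each rectangle $[a,b]\times[c,d]$, the function $\min(\max(f,c),d)$ is monotone on $[a,b]$.
- **(L3)** The layer $\mathcal R_i$ has at most $C2^i$ members. It can be computed in time $C2^i$ from the earlier layers.

Let $A_i$ be the total area of layer $i$, and let $p_i$ be the area of its intersection with $G$. Put $w_i=2^{-i/4}A_i$.

Discard rectangles of area zero. Cut each remaining $R\in\mathcal R_i$ into $\lceil2^i|R|/A_i\rceil$ equal vertical strips, where $|R|$ is its area. This adds at most $2^i$ rectangles and preserves (L1)–(L3). From now on we may thus assume that
$$\sum_{R\in\mathcal R_i}|R|^2\le 2^{-i}A_i^2.\tag{3}$$

**Cells.** At *resolution* $m$, a power of two, a rectangle is divided into $m\times m$ congruent cells. Let $g$ be the monotone function in (L2). For $m\ge2$, a cell $[x,x']\times[y,y']$ is

- *full* if $y'\le\min(g(x),g(x'))$;
- *empty* if $y\ge\max(g(x),g(x'))$;
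- *open* otherwise.

For $m=1$, the single cell is declared open. Up to null sets, full cells lie in $G$ and empty cells miss $G$. By monotonicity, the four quarters of a full cell are full at resolution $2m$, and those of an empty cell are empty.

A column contains at most $2+m|g(x)-g(x')|/(d-c)$ open cells, and they are contiguous. So a rectangle has at most $3m$ open cells. With $m+1$ evaluations of $f$, we can list them and count the full cells in time $O(m)$.

**States.** At level $k$ we use the layers $i\le k$. Layer $i$ has resolution
$$m_{ik}=\max\left(1,2^{k-\lceil7i/6\rceil}\right).$$
Thus $m_{kk}=1$, and from one level to the next a resolution either stays at $1$ or doubles.

A state of level $k$ consists of independent uniform points, one in each open cell. Its mass is
$$M(S)=\sum_{i\le k}\sum_{R\in\mathcal R_i}\frac{|R|}{m_{ik}^2}\Big(\#\{\text{full cells of }R\}+\#\{\text{points of }S\text{ in }R\cap G\}\Big).$$
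The fresh supply $\nu(S)$ has an atom of weight $|R|$ at $x$ for each $R\in\mathcal R_k$ whose point $(x,y)$ lies in $G$.

**Families.** A family of level $k\ge1$ is built independently in each rectangle.

- (a) In a rectangle of layer $k$, the parent receives one uniform point.
- (b) In an older rectangle whose resolution stays at $1$, the parent and all four children share one uniform point.
- (c) In a rectangle whose resolution doubles, treat each open cell of the coarser grid independently. Draw one uniform point in each of its four quarters, and deal these points to the four children in uniformly random order. The parent keeps the points whose quarters are open.

Both conditional laws needed in Section 2 are explicit.

*Given the first child,* copy its point in case (b). In case (c), fill the three quarters that its point does not occupy, and deal the new points randomly to the other children. In case (a), draw a new point.

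*Given the parent,* copy its point in case (b). In case (c), fill the quarters that are not open, and deal all four points randomly.

**Theorem 2:** *Suppose that $f$ has a layering with $w_i\to0$. Then the surplus/deficit algorithm with these families is exact, $T\le C2^K$, and*
$$P(K>k)\le\sum_{i>k}p_i+2\sum_{i\le k}w_i\,2^{-3(k-i)/2}.\tag{4}$$
*In particular,*
$$E(T)\le C\sum_i2^i(p_i+w_i).\tag{5}$$

*Proof:* In case (c), each child receives a uniform point of each open coarse cell, independently over cells. Every open fine cell is a quarter of an open coarse cell, so the parent also has the right law. This proves (F1).

For (F2), case (a) contributes $|\nu(S)|$, and case (b) contributes equally to all five states. In case (c), a full or empty coarse cell also contributes equally to all five. Consider an open coarse cell of area $v$. Each quarter contributes $v/4$ to the parent if its point is in $G$, and $0$ otherwise. This holds almost surely whether the quarter is open, full or empty. The sum over the four quarters is the average contribution to the children. This proves (F2).

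The measure $E_k\nu(S)$ is the projection on the $x$-axis of Lebesgue measure on the part of $G$ in layer $k$. So (L1) gives (F3), and $E_kM(S)=\sum_{i\le k}p_i$.

The points in a state are independent, and a rectangle has at most $3m_{ik}$ of them. By (3),
$$\operatorname{Var}M(S)\le\sum_{i\le k}\sum_{R\in\mathcal R_i}\frac{3m_{ik}}4\cdot\frac{|R|^2}{m_{ik}^4}\le\sum_{i\le k}A_i^2\,2^{-i}m_{ik}^{-3}.$$
Since $m_{ik}\ge2^{k-7i/6-1}$, it follows that
$$\sqrt{\operatorname{Var}M(S)}\le2^{3/2}\sum_{i\le k}w_i2^{-3(k-i)/2}.$$
Now Theorem 1 and the inequality
$$E_k(1-M)_+\le1-E_kM+\tfrac12\sqrt{\operatorname{Var}M}$$
give (4). The right side of (4) tends to $0$, so the algorithm is exact.

Generating a family of level $k$ from either conditional law, computing its masses and making the random choices takes time at most
$$C\sum_{i\le k}2^im_{ik}\le C\sum_{i\le k}\left(2^i+2^{k-i/6}\right)=O(2^k).$$
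Each level up to $K$ is visited at most twice, so $T\le C2^K$. Finally, (5) follows from (4) and $E(2^K)=1+\sum_k2^kP(K>k)$. ∎

### 3.2. Monotone Densities

Put
$$r_i=2^{1+i/4},\qquad s_0=0,\qquad s_{i+1}=s_i+2^i\log r_i .$$
*Zone* $i$ is the set $\{x>0:s_i\le|\log x|<s_{i+1}\}$. Up to endpoints, it consists of $2^{i+1}$ intervals $[a,r_ia]$, half of them on each side of $1$. Let $\mathcal R_i$ consist of the rectangles $[a,r_ia]\times[0,f(a)]$ over these intervals. For a monotone density, (L1)–(L3) clearly hold.

**Theorem 3:** *With this layering, the algorithm is exact for every monotone density and evaluates only $f$. For all $t>0$,*
$$P(T>t)\le C\,E\min\left\{1,\left(\frac{\psi(|\log X|)}t\right)^{3/2}\right\}.\tag{6}$$
*For $0<p<3/2$ we have $E(T^p)\le C_p\,E[\psi(|\log X|)^p]$, where $C_p$ depends only on $p$. In particular,*
$$E(T)\le C\,E\psi(|\log X|)\le C\psi(H).$$

*Proof:* Let $I$ be the zone of $X$, so that $p_i=P(I=i)$. By monotonicity, the rectangle over $[a,r_ia]$ has area
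$$(r_i-1)af(a)\le r_i\int_{a/r_i}^af .$$
The intervals $[a/r_i,a]$ are the images of the intervals of zone $i$ under $x\mapsto x/r_i$. So their interiors are disjoint.

This map changes $|\log x|$ by at most $\log r_i$. We have $\log r_i\le s_{i+2}-s_{i+1}$ for all $i$, and $\log r_i\le s_i-s_{i-1}$ for $i\ge2$. Hence the images lie in zones $i-1$, $i$ and $i+1$. With $p_{-1}=0$, this gives
$$w_i\le2(p_{i-1}+p_i+p_{i+1}).\tag{7}$$
Thus $w_i\to0$, and Theorem 2 gives exactness. Inserting (7) in (4),
$$P(K>k)\le C\,E\min\left\{1,2^{3(I-k)/2}\right\}.\tag{8}$$

For $i\ge1$ we have $s_i\ge2^{i-1}\log r_{i-1}\ge i2^i/12$, and so $2^i\le C\psi(s_i)$. The latter also holds for $i=0$. Since $s_I\le|\log X|$,
$$2^I\le C\psi(|\log X|).\tag{9}$$

Write $T\le C_12^K$. For $t\ge C_1$, choose $k$ with $C_12^k\le t<C_12^{k+1}$. Then $P(T>t)\le P(K>k)$, and (6) follows from (8) and (9). For $t<C_1$, (6) holds after enlarging $C$, since $\psi\ge1$.

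Integrating (6) against $pt^{p-1}\,dt$ gives the moment bound. The last inequality is Jensen's. ∎

**Remark 1:** [*Scale invariance.*] If $B=f(0+)$ is finite and known, we can generate $BX$ and divide by $B$. The density of $BX$ is at most $1$, so $E|\log BX|\le1+H^*$, where $H^*=E\log_+(BX)$. Hence $E(T)\le C\psi(1+H^*)$. Devroye's doubling algorithm with a fixed ratio uses $F$ and takes average time linear in $H^*$.

**Remark 2:** [*Light tails.*] On the class of monotone densities with $f(x)\le e^{1-x}$, the quantity $E[\psi(|\log X|)^{3/2}]$ is uniformly bounded. There (6) reads $P(T>t)\le Ct^{-3/2}$. The algorithm does not need to be told that $f$ is in this class.

### 3.3. Unimodal Densities with Unknown Mode

Now let $f$ be a density on the real line that is nondecreasing on $(-\infty,\mu]$ and nonincreasing on $[\mu,\infty)$. We assume that $\mu\in[-1,1]$ and $B=f(\mu)<\infty$. Neither $\mu$ nor $B$ is given.

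Over $[1,\infty)$ we use the rectangles of Section 3.2, and over $(-\infty,-1]$ the mirror-image construction. Over $[-1,1]$ we slice horizontally.

Let $\Gamma_i=\{-1+j2^{1-i}:0\le j\le2^i\}$. Let $h_i$ be the maximum of $f$ on $\Gamma_i$, attained at $\mu_i$. Add $[-1,1]\times[0,h_0]$ to layer $0$. If $i\ge1$ and $h_i>h_{i-1}$, add to layer $i$ the two rectangles
$$[\mu_i-2^{1-i},\mu_i]\times[h_{i-1},h_i],\qquad[\mu_i,\mu_i+2^{1-i}]\times[h_{i-1},h_i].$$

**Theorem 4:** *With this layering, the algorithm is exact for all such densities and evaluates only $f$. Moreover,*
$$E(T)\le C\big(B+E\psi(\log_+|X|)\big).$$

*Proof:* Suppose that $i\ge1$ and $h_i>h_{i-1}$. The set $\{x\in[-1,1]:f(x)>h_{i-1}\}$ is an interval that contains $\mu_i$ and no point of $\Gamma_{i-1}$. It therefore lies within distance $2^{1-i}$ of $\mu_i$. So the two new rectangles cover the part of $G$ over $[-1,1]$ between the heights $h_{i-1}$ and $h_i$.

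The interval $\{x\in[-1,1]:f(x)>\lim h_i\}$ contains no grid point, and so has length zero. This proves (L1).

For every $i\ge0$, the function $\min(f,h_i)$ is unimodal and attains its maximum at $\mu_i$. It is thus monotone on each side of $\mu_i$, which gives (L2). Property (L3) is clear.

With $h_{-1}=0$, the central rectangles of layer $i$ have total area at most $2^{2-i}(h_i-h_{i-1})$. Their contribution to the sum in (5) is at most
$$8\sum_i(h_i-h_{i-1})\le8B.$$

The outer rectangles of layers $0$ and $1$ have total area at most $CB$. For $i\ge2$, the shifted intervals in the proof of (7) stay in $|x|\ge1$, where $f$ is monotone on each side. So the outer rectangles of layer $i$ contribute at most $2(q_{i-1}+q_i+q_{i+1})$ to $w_i$, and exactly $q_i$ to $p_i$, where
$$q_i=P(s_i\le\log|X|<s_{i+1}).$$
Thus $w_i\to0$. As in (9), $\sum_i2^iq_i\le C\,E\psi(\log_+|X|)$. Now apply Theorem 2. ∎

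### 3.4. Inversion/Rejection by Unbounded Search

Suppose that $f$ is monotone and that $F$ is available. We keep Devroye's scheme and change only the search. Bentley and Yao (1976) show that an unknown positive integer $n$ can be found with at most
$$\log_2n+2\log_2(1+\log_2n)+1$$
questions of the form "is $n\le s$?".

**Step 1:** Generate a uniform $[0,1]$ random variate $U$. Find the integer $J$ with $F(2^J)<U\le F(2^{J+1})$ as follows. Compare $U$ with $F(1)$. Then search for $n=J+1$ if $J\ge0$, and for $n=-J$ otherwise.

**Step 2:** Generate $X$ from $f$ restricted to $[2^J,2^{J+1}]$, by rejection from the constant $f(2^J)$.

**Theorem 5:** *Let $\Lambda(t)=\log_2(1+t)+2\log_2\log_2(2+t)$. This algorithm is exact for every monotone density. Counting evaluations of both $f$ and $F$,*
$$E(N)\le E\Lambda(|\log X|)+C\le\Lambda(H)+C.$$

*Proof:* Each interval is chosen with its probability under $f$, so the algorithm is exact. Each question costs one evaluation of $F$, and $n\le1+|\log_2X|$. The average number of rejection trials is at most $\sum_{j\in\mathbb Z}2^jf(2^j)\le2$. Finally, $\Lambda$ is concave. ∎

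## 4. Lower Bounds

In this section a generator is any randomized procedure that learns about $f$ only from evaluations at adaptively chosen points. All other computation is free. We put $N=\infty$ if it does not halt.

### 4.1. The Average Number of Evaluations

Let $\mathcal F_h$ be the class of monotone densities that vanish outside $(0,1]$ and are bounded by $e^{h-1}$. By Theorem 2(ii) of Devroye (1984), $H(f)\le1+\log\sup f\le h$ on this class.

**Theorem 6:** *Every generator that is exact on $\mathcal F_h$ satisfies, as $h\to\infty$,*

(i) $\displaystyle\sup_{\mathcal F_h}E(N)\ge\left(\tfrac14-o(1)\right)\frac h{\log h}$ *if it evaluates only $f$;*

(ii) $\displaystyle\sup_{\mathcal F_h}E(N)\ge\log_2h-\log_2\log h-O(1)$ *if it evaluates $f$ and $F$.*

*Proof:* Let $L$ be the largest integer with $2L\log L\le h-1$, so that $L\sim h/(2\log h)$. Put
$$\rho=L^2,\qquad b(x)=\min(1/x,\rho^L)\ \text{ on }(0,1],\qquad I_j=(\rho^{-j},\rho^{1-j}],\quad1\le j\le L.$$
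Obtain $f_j$ from $b$ by raising it to the constant $\rho^j$ on $I_j$, and dividing by
$$Z=\rho+(L-1)\log\rho .$$
Then $f_j\in\mathcal F_h$. The constant $Z$ does not depend on $j$. The mass of $f_j$ outside $I_j$ is
$$\beta=1-\frac{\rho-1}{Z}\le\frac{1+2L\log L}{L^2}.$$

Fix the generator's random numbers. Let $a_n$ bound the number of $j$ for which the run on $f_j$ stops within $n$ evaluations with an output in $I_j$. Averaging over the random numbers and over a uniform $j$, exactness gives
$$P(N\le n)\le a_n/L+\beta .$$

(i) Consider the run in which all answers are taken from $b/Z$. Its first $n$ evaluation points, and its output if it has stopped by then, meet at most $n+1$ of the intervals. For any other $j$, the run on $f_j$ receives the same first $n$ answers, and so is not counted in $a_n$. Hence we may take $a_n=n+1$. Summing $P(N>n)$ over $0\le n<L$,
$$E(N)\ge(1-\beta)L-\frac{L+1}2=\left(\tfrac12-o(1)\right)L .$$

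(ii) Let $F_j$ be the distribution function of $f_j$. For $x\in I_i$ and $j\ne i$, the pair $(f_j(x),F_j(x))$ depends on $j$ only through whether $j<i$. For $x$ outside all the intervals, it does not depend on $j$ at all. So we may take $a_0=1$ and $a_n=2a_{n-1}+1<2^{n+1}$. Summing over $0\le n<\lfloor\log_2L\rfloor$,
$$E(N)\ge(1-\beta)\lfloor\log_2L\rfloor-2=\log_2L-O(1).\qquad∎$$

Thus Theorem 3 has the optimal worst-case order, and Theorem 5 has the optimal leading term.

**Remark 3:** [*Unknown mode.*] Apply the argument for (i) to the uniform densities on $\lfloor2B\rfloor$ disjoint subintervals of $[-1,1]$ of length $1/B$. Here $\beta=0$, and the default answer is $0$. We get $E(N)\ge(\lfloor2B\rfloor-1)/2$ for one of these densities. So the term $B$ in Theorem 4 cannot be reduced in order.

### 4.2. The Tail of the Number of Evaluations

**Theorem 7:** *Let a generator evaluate only $f$ and be exact for all monotone densities. Then there is a monotone density with $f(x)\le e^{1-x}$ for which*
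$$P(N>n)\ge\frac1{n^{3/2}\log n}\quad\text{for infinitely many }n.$$
*For this density, $E(N^p)=\infty$ for every $p>3/2$.*

*Proof:* The proof has three parts.

**(a) Missing mass.** Let $\varphi$ be positive and nonincreasing, with integral $1-\Delta<1$. Run the generator with answers taken from $\varphi$.

For each $A>0$, some monotone density agrees with $\varphi$ on $(0,A]$: continue at height $\varphi(A)$ until the total mass is $1$. So the run is well defined. By exactness for that density, the probability of halting with all evaluation points and the output in $(0,A]$ is at most $1-\Delta$. Letting $A\to\infty$,
$$P_\varphi(N>n)\ge\Delta\quad\text{for all }n.\tag{10}$$

**(b) One scale.** Let $g$ be a monotone density that equals $e^{-x}$ on $[A,\infty)$, where $A\ge1$. We show that for all large $n$, a modification of $g$ on $[A,A+1)$ yields a monotone density with
$$P(N>n)\ge\frac2{n^{3/2}\log n}.\tag{11}$$

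Put $\sigma=e^{-A}/2$ and
$$\ell(x)=e^{-A}(1-e^{-1})+\sigma\left(A+\tfrac12-x\right).$$
On $[A,A+1]$, the function $\ell$ lies between $e^{-A-1}$ and $e^{-A}$, and has the same integral as $g$.

Cut $[A,A+1)$ into $4n$ equal intervals. For $z\in\{0,1\}^{4n}$, define $\varphi_z$ on the $i$-th interval as the value of $\ell$ at its left endpoint if $z_i=1$, and at its right endpoint if $z_i=0$. Elsewhere let $\varphi_z=g$. Then $\varphi_z$ is positive and nonincreasing. If $|z|$ is the number of ones in $z$,
$$\int\varphi_z=1+\frac{(|z|-2n)\sigma}{16n^2}.$$

Let $d=\lfloor\sqrt{n/\log n}\rfloor$. Under $P_1$, choose $z$ uniformly subject to $|z|=2n$. Under $P_0$, choose it uniformly subject to $|z|=2n-d$. By (10),
$$P_0(N>n)\ge\frac{d\sigma}{16n^2}.\tag{12}$$

An evaluation reveals at most one bit of $z$. Follow the generator for at most $n$ evaluations, and then read further bits until exactly $n$ distinct bits have been seen. Given the generator's random numbers, this sequence of bits determines whether $N>n$.

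If the sequence has $u$ ones and $v$ zeros, its likelihood ratio under $P_0$ with respect to $P_1$ is
$$\prod_{i<u}\left(1-\frac d{2n-i}\right)\prod_{j<v}\left(1+\frac d{2n-j}\right)\le\exp\left(\frac{d(v-u)_+}n\right).$$
To obtain the inequality, pair the factors with $i=j$. Each pair has product at most $1$, and each unpaired factor of the second kind is at most $1+d/n$.

Under $P_0$, $v$ is hypergeometric with mean $n/2+d/4$. Hoeffding's (1963) inequality for sampling without replacement gives $P_0(v-Ev>s)\le e^{-2s^2/n}$. Since $v-u=2v-n$,
$$P_0\left(v-u>\tfrac d2+2\sqrt{n\log n}\right)\le n^{-2}.$$
Outside this event, the likelihood ratio is at most $e^3$. Hence
$$P_0(N>n)\le e^3P_1(N>n)+n^{-2}.$$
Together with (12), this gives
$$P_1(N>n)\ge c\,n^{-3/2}(\log n)^{-1/2}$$
for large $n$, where $c>0$ depends only on $A$. So for all large $n$, some $z$ with $|z|=2n$ satisfies (11). For this $z$, $\varphi_z$ is a monotone density.

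**(c) All scales.** Start with $g_0(x)=e^{-x}$ and $A_1=1$. Given $g_{i-1}$ and $A_i$, use (b) to modify $g_{i-1}$ on $[A_i,A_i+1)$. This gives a density $g_i$ satisfying (11) for some $n_i>n_{i-1}$.

Next choose $A_{i+1}\ge A_i+1$ so large that, in the run on $g_i$, the first $n_i$ evaluation points all lie below $A_{i+1}$, except with probability at most $n_i^{-3/2}/\log n_i$.

The limit $f$ of the $g_i$ is nonincreasing. It has integral one, since every modification preserves the mass of its interval. It satisfies $f(x)\le e^{1-x}$, and it agrees with $g_i$ on $(0,A_{i+1})$. Therefore
$$P_f(N>n_i)\ge \frac{1}{n_i^{3/2}\log n_i}$$
for every $i$. The statement on moments follows from $E(N^p)\ge n_i^pP(N>n_i)$. ∎

By Remark 2 and Theorem 7, the optimal tail exponent on these light-tailed densities is exactly $3/2$. In particular, every general exact generator that uses only $f$ has a running time with infinite second moment on some bounded density with an exponential tail.

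We have not closed the logarithmic gap between Remark 2 and Theorem 7, nor the second-order gap between Theorems 5 and 6(ii). The constants have not been optimized, and we make no claim about speed in practice.
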